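# Beyond Weight Collapse in Importance Weighted Variational Inference: Methodology and Optimal Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The IWAE and VR-IWAE bounds spend $N$ evaluations of the importance weight to tighten the ELBO. In dimension $d$ the ELBO is typically loose by order $d$, and weight collapse limits the gain of these bounds to order $\sqrt{d\log N}$. We determine how much a variational bound can gain from a given number of weight evaluations.

We introduce a reparameterized bound that recombines its samples adaptively. With $n\le d$ evaluations, it gains order $\sqrt{nd}$ on every smooth model whose log weights have variance of order $d$. On Gaussian posteriors of this kind, for $1\ll n\ll d$, it is tighter than the IWAE bound with $1.6^n$ samples. We then prove a matching converse for each smooth light-tailed model with a trained Gaussian variational density. No rotation-invariant bound gains more than order $\sqrt{nd}$, and no non-adaptive one gains more than order $\sqrt{d\log n}$. These results require neither independent coordinates nor log-concavity.

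For the Gaussian example in which weight collapse was first quantified for these bounds, we obtain the optimal gain in closed form, up to three evaluations. We also identify the sharp constant at a mean-field optimum and extend the $\sqrt{nd}$ gain to non-smooth and discrete models.

## 1 Introduction

Variational inference replaces an intractable marginal log-likelihood by a lower bound that can be estimated by simulation. The standard choice is the Evidence Lower BOund (ELBO). A popular way to tighten it is to average $N$ importance weights inside the logarithm. This gives the IWAE bound (Burda et al., 2016) and, after tempering the weights as in Li and Turner (2016), the VR-IWAE bound (Daudel et al., 2023).

In fixed dimension, these bounds approach their limits at rate $1/N$ (Maddison et al., 2017; Domke and Sheldon, 2018; Daudel et al., 2023). In high dimension, the associated algorithms behave much like ELBO maximization (Geffner and Domke, 2021). Daudel et al. (2023) traced this to weight collapse. When the log weight is a sum of $d$ i.i.d. terms, one sample dominates the average, and only order $\sqrt{d\log N}$ is recovered out of a gap of order $d$. They asked whether this happens in more general models, and whether the methodology can be improved so as to get past it.

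Their analysis does not say whether the loss comes from the way the weights are used or from a lack of information in the weights themselves. We settle this by (i) constructing a bound that uses weight evaluations exponentially more efficiently and (ii) proving that its rate is optimal. The paper proceeds as follows.

- In Section 2, we fix notation and recall the high-dimensional behavior of the VR-IWAE bound.
- In Section 3, we define the class of all bounds computed from $n$ weight evaluations and introduce the *recombined bound* (Proposition 1).
- In Section 4, we study the optimal gain in this class. We first solve the Gaussian example (Theorem 1). For general smooth models, we show that the recombined bound gains order $\sqrt{nd}$ (Theorem 2), that the VR-IWAE bound needs exponentially many samples to match it (Corollary 1), and that this order cannot be improved (Theorem 3). We then treat sharp constants (Theorem 4) and non-smooth models (Theorem 5).
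- In Section 5, we compare our results and proof techniques with the literature.

## 2 Background

Let $p_\theta(x,z)$ be a latent variable model, $q_\phi$ a variational density and $w_{\theta,\phi}(z)=p_\theta(x,z)/q_\phi(z)$ the importance weight. We assume that $q_\phi$ and the posterior have the same support, and that $f(Y,\phi)\sim q_\phi$ for $Y\sim\gamma:=\mathcal N(0,I_d)$. For a Gaussian $q_\phi$ the map $f(\cdot,\phi)$ is affine. For discrete latent variables it is piecewise constant. All the quantities below depend only on
$$L(y):=\log w_{\theta,\phi}(f(y,\phi)),\qquad y\in\mathbb R^d,$$
which we call the *model*.

Fix $\alpha\in[0,1)$ and write $\beta=1-\alpha$. The ELBO, the VR-IWAE bound and the Variational Rényi (VR) bound are
$$\mathrm{ELBO}=\int L\,d\gamma,\qquad \ell_N^{(\alpha)}=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{i=1}^Ne^{\beta L(Y_i)}\Big),\qquad \mathcal L^{(\alpha)}(L)=\frac1\beta\log\int e^{\beta L}d\gamma,$$
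where the $Y_i$ are i.i.d. with law $\gamma$. They satisfy $\mathrm{ELBO}\le\ell^{(\alpha)}_N\le\mathcal L^{(\alpha)}\le\mathcal L^{(0)}=\log p_\theta(x)$. The IWAE bound is $\ell_N^{(0)}$.

The *gain* of a bound is its excess over the ELBO. Let $V=\mathrm{Var}_\gamma(L)$. When $L$ is a sum of $d$ i.i.d. terms with variance $\sigma^2$ and suitable regularity, Daudel et al. (2023, Section 4.2) show that
$$\ell_N^{(\alpha)}-\mathrm{ELBO}\sim\sqrt{2V\log N},\qquad V=\sigma^2d, \tag{1}$$
as $N,d\to\infty$ with $\log N=o(d^{1/3})$. In that setting $\log p_\theta(x)-\mathrm{ELBO}$ is proportional to $d$.

## 3 The recombined bound

### 3.1 Bounds computed from $n$ weight evaluations

**Definition 1.** Consider a measurable procedure that draws a random seed and evaluates $L$ at no more than $n$ points, each chosen from the seed and the previous values. It then returns a number $W\ge0$. Suppose that
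$$\mathbb E(W)\le\int e^{\beta L}d\gamma\quad\text{for every Borel function }L:\mathbb R^d\to\mathbb R. \tag{2}$$
We call $\mathcal B(L)=\beta^{-1}\mathbb E\log W$ an *$n$-evaluation bound*. It is *non-adaptive* if the points depend on the seed only. It is *rotation-invariant* if $\mathcal B(L\circ O)=\mathcal B(L)$ for all orthogonal matrices $O$.

By Jensen's inequality, $\mathcal B\le\mathcal L^{(\alpha)}\le\log p_\theta(x)$. The VR-IWAE bound and its antithetic or quasi-Monte Carlo variants are non-adaptive examples. Annealed importance sampling and sequential Monte Carlo with random walk Metropolis moves are adaptive examples.

The procedure may be tuned to the model at hand, provided that (2) continues to hold for every model. Procedures that query $\nabla L$ to compute $W$ fall outside the definition.

### 3.2 Recombining samples

Let $G$ be a $d\times m$ matrix whose columns are independent samples from $\gamma$. Then $Ga\sim\gamma$ for *every* unit vector $a\in\mathbb R^m$. The VR-IWAE bound uses only the $m$ coordinate vectors. We use the $m$ evaluations to locate a good point of the whole sphere, and we pay for this choice with a likelihood ratio.

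Fix a number of rounds $T$, integers $m_1,\dots,m_T\ge2$, and reals $\rho\in[0,1)$ and $\lambda,\delta>0$. Put $s=\sqrt{1-\rho^2}$ and draw $Y_0\sim\gamma$. For $k=1,\dots,T$:

1. Draw a $d\times m_k$ standard Gaussian matrix $G_k$ with columns $G_{k,i}$, and set
$$\mu_{k,i}=\frac\lambda\delta\big(L(Y_{k-1}+\delta G_{k,i})-L(Y_{k-1})\big),\qquad i=1,\dots,m_k.$$
2. Draw $\zeta_k\sim\mathcal N(0,I_{m_k})$, and set $A_k=\mu_k+\zeta_k$ and $Y_k=\rho Y_{k-1}+s\,G_kA_k/|A_k|$.

The *recombined bound* $\mathcal R$ is the bound associated with
$$W=\exp\Big(\beta L(Y_T)-\sum_{k=1}^T\big(\langle\mu_k,A_k\rangle-\tfrac12|\mu_k|^2\big)\Big).$$

**Proposition 1 (Properties of the recombined bound).** *The bound $\mathcal R$ is rotation-invariant, uses $1+\sum_k(m_k+1)$ evaluations, and satisfies (2) with equality. When the expectations below are finite,*
$$\mathcal R=\mathbb E\Big[L(Y_T)-\frac1{2\beta}\sum_{k=1}^T|\mu_k|^2\Big], \tag{3}$$
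*and the Kullback–Leibler divergence from the law of $Y_T$ to the posterior $\pi\propto e^L\gamma$ is at most $\log p_\theta(x)-\mathcal R$.*

The proof is in Appendix A. The bracket in (3) is a function of Gaussian noise whose law does not depend on $(\theta,\phi)$. Whenever differentiation and expectation can be exchanged, it therefore provides unbiased reparameterized gradients. The evaluations within a round can be run in parallel.

## 4 Theoretical study of the optimal gain

### 4.1 The Gaussian example

We begin with Example 3 of Daudel et al. (2023), in which the posterior is $\mathcal N(\theta,I_d)$ and $q_\phi=\mathcal N(\phi,I_d)$. Then
$$L(y)=c+\langle b,y\rangle,\qquad b=\theta-\phi,\quad c=\mathrm{ELBO},\quad V=|b|^2, \tag{4}$$
and the weights are exactly log-normal. For $1\le n<d$, define
$$F(x)={}_1F_1\Big(\frac d2;\frac n2;\frac x2\Big),\qquad \Gamma_{n,d}(v)=\mathbb E\log F(vB),\qquad B\sim\mathrm{Beta}\Big(\frac n2,\frac{d-n}2\Big),$$
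where ${}_1F_1$ is the confluent hypergeometric function.

**Theorem 1 (Optimal gain in the Gaussian example).** *Let $1\le n<d$.*

1. *There is a rotation-invariant $(n+2)$-evaluation bound whose gain on every model (4) equals $\beta^{-1}\Gamma_{n,d}(\beta^2V)$.*
2. *Suppose that $d-n$ is even. For all $c$ and $V>0$, the gain of any $n$-evaluation bound, averaged over $b$ uniform on $\{|b|^2=V\}$, is at most $\beta^{-1}\Gamma_{n,d}(\beta^2V)$.*
3. *For all $v\ge0$, we have $\frac{nv}{2d}\le\Gamma_{n,d}(v)\le\sqrt{nv}+\frac{nv}{2d}$.*

The proof is in Appendix B.2. The result is not asymptotic, and the parity condition costs at most one further evaluation. Averaging over the direction of $b$ is necessary, since a procedure built for one known $b$ can sample from the posterior.

Combined with Theorem 2 below, Theorem 1 shows that the optimal gain is asymptotic to $\sqrt{nV}$ when $V=\sigma^2d$ and $1\ll n\ll d$. In other words, $\log N$ in (1) is replaced by $n/2$.

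**Example 1.** Take $\alpha=0$, $d=V=1000$ and $512$ evaluations, as in Daudel et al. (2023, Section 6.1). The ELBO gap is $500$. The IWAE bound gains at most $\sqrt{2V\log512}<112$, whereas the bound of Theorem 1 gains at least $255$.

### 4.2 Behavior of the recombined bound on smooth models

We now drop all distributional assumptions on the weights and suppose only the following.

**(A1)** $L$ is twice continuously differentiable and $\|\nabla^2L\|_{\mathrm{op}}\le K$ everywhere.

**(A2)** $V\ge\sigma^2d$, where $\sigma>0$.

Let $V_p$ be the variance of the component of degree $p$ in the Hermite expansion of $L$. Then $V=\sum_{p\ge1}V_p$ and $I:=\int|\nabla L|^2d\gamma=\sum_ppV_p$. Define the *efficiency*
$$\eta=\frac{\sum_{p,r\ge1}V_pV_r\,\frac{2pr}{p+r}}{\sum_{p,r\ge1}V_pV_r\,\frac{p+r}2}.$$
It compares the harmonic and arithmetic means of two degrees, and its denominator is $VI$. Since $\sum_pp(p-1)V_p=\int\|\nabla^2L\|_F^2\,d\gamma\le K^2d$, we have
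$$I\le\kappa V\quad\text{and}\quad\kappa^{-1}\le\eta\le1,\qquad\text{where }\kappa:=1+K^2/\sigma^2. \tag{5}$$

**Theorem 2 (Gain of the recombined bound).** *For every $\varepsilon>0$ there are $c>0$ and $T$, depending only on $(\varepsilon,K,\sigma,\alpha)$, with the following property. If (A1) and (A2) hold and $1/c\le n\le cd$, then a recombined bound with $T$ rounds and at most $n$ evaluations satisfies*
$$\mathcal R-\mathrm{ELBO}\ge(1-\varepsilon)\sqrt{\eta\,nV}.$$

The proof is in Appendix B.3. To compare this with the VR-IWAE bound, we show that the limitation expressed by (1) holds for all smooth models.

**Proposition 2.** *Under (A1), if $\log N<V/(8K^2)$, then for all $\alpha\in[0,1)$,*
$$\ell^{(\alpha)}_N-\mathrm{ELBO}\le\sqrt{2V\log N}+4K\frac IV\log N.$$

The proof is in Appendix B.4. If $\log N\le n\le cd$, then by (5) the last term is $O(\sqrt c)\sqrt{nV}$. Taking $c$ small gives the following comparison.

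**Corollary 1.** *For every $\varepsilon>0$ there is $c=c(\varepsilon,K,\sigma,\alpha)>0$ such that, under (A1) and (A2) and for $1/c\le n\le cd$, a recombined bound with $n$ evaluations exceeds every VR-IWAE bound with $N\le\exp((1-\varepsilon)\eta n/2)$ samples.*

**Example 2.** If the posterior and $q_\phi$ are both Gaussian, only degrees $1$ and $2$ occur. With $a=V_1/V$,
$$\eta=1-\frac{a(1-a)}{3(2-a)}\ge\frac{2\sqrt2}3.$$
Since $e^{\sqrt2/3}>1.6$, Corollary 1 covers all $N\le1.6^n$. If the two means agree, or the two covariances agree, then $\eta=1$.

### 4.3 No bound does better

The converse concerns a variational density that has already been trained. Some such condition is needed, because correcting a badly chosen scale can gain order $d$ with one evaluation.

**(A3)** The following hold.

- (a) $|\nabla L(0)|\le K\sqrt d$.
- (b) For all $t>0$, $\ \int L(ty)\,\gamma(dy)-\mathrm{KL}(\mathcal N(0,t^2I_d)\,\|\,\gamma)\le\mathrm{ELBO}$.
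- (c) $\int_{|y|>K\sqrt d}e^L\,d\gamma\le e^{\mathrm{ELBO}}$.

Under (A1), conditions (a) and (b) hold whenever $\phi$ maximizes the ELBO over a mean-field or full-covariance Gaussian family. Indeed, (b) says that rescaling does not help, and (a) follows from $\int\nabla L\,d\gamma=0$.

Condition (c) concerns the tails. It holds after enlarging $K$ if $L(y)-|y|^2/2\le L(0)+K'd-|y|^2/K'$ for some constant $K'$. This includes well-conditioned log-concave posteriors, and it also allows multimodal ones.

**Theorem 3 (Converse for each smooth model).** *Assume (A1), (A3) and $d\ge2$, and let $O$ be a uniformly random orthogonal matrix. There is $C=C(K,\alpha)$ such that every $n$-evaluation bound satisfies*
$$\mathbb E\,\mathcal B(L\circ O)-\mathrm{ELBO}\le C\sqrt{nd}.$$
*If the bound is non-adaptive, the right-hand side can be replaced by $C\sqrt{d\log(n+1)}$.*

The proof is in Appendix B.5. The models $L\circ O$ all have the same evidence, ELBO and weight distribution. For rotation-invariant bounds the average over $O$ disappears, and we obtain our main conclusion.

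**Corollary 2.** *Assume (A1)–(A3). There are positive constants $c,C,n_0$, depending only on $(K,\sigma,\alpha)$, such that for all $n_0\le n\le d$,*
$$c\sqrt{nd}\ \le\ \sup_{\mathcal B}\,\mathcal B(L)-\mathrm{ELBO}\ \le\ C\sqrt{nd},$$
*where the supremum is over all rotation-invariant $n$-evaluation bounds.*

For the lower bound, apply Theorem 2, using only a fixed fraction of the budget when $n$ is comparable to $d$.

Corollary 2 holds model by model, and not just in the worst case. Theorem 3 also shows where the inefficiency of the VR-IWAE bound comes from. No coupling of the samples and no way of merging the weights improves the order in (1), unless the evaluation points depend on earlier weights.

### 4.4 The sharp constant beyond the Gaussian example

The constant in $\sqrt{nV}$ is not specific to (4).

**Theorem 4.**

1. *Let $L(y)=c+\langle b,\Phi(y)\rangle$, where $b\sim\mathcal N(0,I_D)$ and $\Phi:\mathbb R^d\to\mathbb R^D$ is any Borel map with $|\Phi|^2\le\bar V$. The average gain of any $n$-evaluation bound is at most*
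$$\sqrt{n\bar V}+1+2\beta^{-1}\log\big(2+\sqrt{n\bar V}\big).$$
2. *Fix $0<\sigma\le1/6$ and set $V=\sigma^2d$. Let $Q$ be uniform among the symmetric $d\times d$ matrices with zero diagonal, $\|Q\|_F^2=2V$ and $\|Q\|_{\mathrm{op}}\le1/2$. Let $L(y)=y^\top Qy/2$. As $n\to\infty$ with $n/d\to0$, the largest average gain of an $n$-evaluation bound is $(1+o(1))\sqrt{nV}$, and the recombined bound attains it.*

The proof is in Appendix B.6. In part 2 the posterior is $\mathcal N(0,(I_d-Q)^{-1})$, and $\gamma$ is exactly its optimal mean-field approximation. Part 1 requires no smoothness. It covers, for instance, binary latent variables with Gaussian fields and couplings.

### 4.5 Beyond the smoothness assumption

Weight evaluations matter most when the model has no gradient. We therefore give a variant that relies only on a joint version of the central limit heuristic of Daudel et al. (2023). Consider a sequence of models indexed by $d$.

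**(A4)** As $d\to\infty$, $V\to\infty$. Moreover, there is a power series $\xi$ with non-negative coefficients, $\xi(0)=0$ and $\xi(1)=1$, with the following property. For any finite family of unit vectors $a_j\in\mathbb R^k$ and a $d\times k$ standard Gaussian matrix $G$, the variables $(L(Ga_j)-\mathrm{ELBO})/\sqrt V$ converge jointly in law to a centered Gaussian vector with covariances $\xi(\langle a_i,a_j\rangle)$.

By the multivariate central limit theorem, (A4) holds for $L(y)=\sum_{j\le d}h(y_j)$ and all its rotations, where $h$ is any non-constant element of $L^2(\mathcal N(0,1))$. This includes every weight distribution covered by (1), as well as discrete ones.

Draw $G_0,\dots,G_m$ independently from $\gamma$, and define
$$Y_i^\pm=\frac{G_0\pm G_i}{\sqrt2},\qquad Y_v=\frac1{\sqrt2}\Big(G_0+\frac1{\sqrt m}\sum_{i=1}^mv_iG_i\Big)\quad\text{for }v\in\{-1,1\}^m.$$
Let $\hat v_i$ be the sign of $L(Y_i^+)-L(Y_i^-)$, with ties resolved as $+1$, and return $W=2^{-m}e^{\beta L(Y_{\hat v})}$. This keeps one well-chosen term from an average over $2^m$ correlated samples.

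**Theorem 5.** *This procedure defines a $(2m+1)$-evaluation bound $\mathcal B$. Under (A4), for every fixed $m$,*
$$\lim_{d\to\infty}\frac{\mathcal B-\mathrm{ELBO}}{\sqrt V}=\frac m{\sqrt\pi}\Big[\xi\Big(\frac12+\frac1{2\sqrt m}\Big)-\xi\Big(\frac12-\frac1{2\sqrt m}\Big)\Big]\ \ge\ \xi'(1/2)\sqrt{\frac m\pi}.$$

The proof is in Appendix B.7. Since $\xi'(1/2)>0$, one parallel batch followed by a single adaptive evaluation already gives the square-root growth.

## 5 Related work

**Importance weighted bounds.** Work following Daudel et al. (2023) has analyzed gradient estimators (Daudel and Roueff, 2024; Daudel et al., 2026) and parameter estimators (Chérief-Abdellatif et al., 2025) for bounds built from i.i.d. samples. The antithetic and stratified bounds of Domke and Sheldon (2019) are non-adaptive, so the second statement of Theorem 3 applies to them. Aitchison (2019) and Geffner and Domke (2022) combine exponentially many samples implicitly by exploiting a known factorization of the model. Our bounds need no factorization.

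**Annealing.** Annealed importance sampling (Neal, 2001) outperforms the IWAE bound exponentially when its transitions sample the intermediate distributions exactly (Brekelmans et al., 2022). The analyses of implementable transitions by Zhang et al. (2021) and Guo et al. (2025) use gradients. A gradient supplies $d$ numbers per query, so those results concern a different budget from ours.

**Lower bounds.** Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the sample size required with i.i.d. draws from a fixed proposal. Ge et al. (2020) allow adaptive queries and show that $d^{1-o(1)}$ are needed to estimate a log-concave normalizing constant within a constant factor. These works ask when accurate estimation becomes possible. To our knowledge, the optimal gain of adaptive bounds below that threshold had not been determined.

**Proof techniques.** Moving along a weighted combination of random probes is classical in evolution strategies and gradient-free optimization (Arnold, 2006; Nesterov and Spokoiny, 2017). We turn such moves into a valid bound and compute its gain. The estimator in Theorem 1 is a finite-dimensional analogue of Finney's (1941) unbiased estimator of a log-normal mean. We prove its optimality by verifying the numeraire property studied by Larsson et al. (2025). Lemma 1 below is a standard device in query complexity. Lemma 2 modifies the model where it has not been observed, an idea also used by McAllester and Stratos (2020). Theorem 3 combines these with the Dvoretzky–Milman theorem.

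## 6 Conclusion

With $n\le d$ weight evaluations, the achievable improvement over the ELBO has order $\sqrt{nd}$. Weight collapse reduces it to $\sqrt{d\log n}$, and this loss is shared by all non-adaptive bounds. A bounded number of adaptive rounds removes it, for every $\alpha\in[0,1)$. Closing a fixed fraction of the gap then takes order $d$ evaluations instead of exponentially many.

Three questions remain. For general smooth models, the constants in Theorems 2 and 3 do not match. Theorem 5 takes $d\to\infty$ at fixed $m$, and a version uniform in $m$ would be useful. Finally, our results concern the tightness of the bounds, and we have not studied their behavior during training.

## Appendix A. Deferred proof of Section 3

*Proof of Proposition 1.* Let $\mathbb P$ be the law of $(Y_0,(G_k,A_k)_{k\le T})$. Let $\mathbb P_0$ be the law under which all these variables are independent and standard Gaussian. Then $W=e^{\beta L(Y_T)}\,d\mathbb P_0/d\mathbb P$. Under $\mathbb P_0$, the vectors $G_kA_k/|A_k|$ are i.i.d. with law $\gamma$, so $Y_T\sim\gamma$. This gives equality in (2).

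Rotation invariance holds because $(OY_0,(OG_k)_k)$ has the same law as $(Y_0,(G_k)_k)$. Formula (3) follows from $\mathbb E\langle\mu_k,\zeta_k\rangle=0$.

Finally, let $\nu$ be the law of $Y_T$. By data processing, $\mathrm{KL}(\nu\|\gamma)\le\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac12\sum_k\mathbb E|\mu_k|^2$. Since $\beta\le1$,
$$\log p_\theta(x)-\mathrm{KL}(\nu\|\pi)=\mathbb EL(Y_T)-\mathrm{KL}(\nu\|\gamma)\ge\mathcal R.\qquad\square$$

## Appendix B. Deferred proofs and results of Section 4

We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. We use the Gaussian Poincaré, logarithmic Sobolev and transportation inequalities, the Gaussian covariance identity, and concentration on the sphere, all of which can be found in Ledoux (2001).

### B.1 Preliminary results

**Lemma 1.** *Let $n\le D$, and let $O$ be a uniform $D\times D$ orthogonal matrix independent of a seed $\omega$. Let $v_k\in\mathbb R^D$ be a measurable function of $(\omega,Ov_1,\dots,Ov_{k-1})$, for $k\le n$. There are orthonormal vectors $e_k=e_k(v_1,\dots,v_k)$ with $v_k\in\mathrm{span}(e_1,\dots,e_k)$, such that $(Oe_1,\dots,Oe_n)$ is a uniform orthonormal frame independent of $\omega$.*

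*Proof.* Apply the Gram–Schmidt procedure. When $v_k$ lies in the current span, choose a new orthogonal unit vector by a fixed measurable rule. By induction, $e_1,\dots,e_k$ are functions of $(\omega,Oe_1,\dots,Oe_{k-1})$. Also by induction, given these variables, $O$ is uniform among the orthogonal matrices with the prescribed values on $e_1,\dots,e_{k-1}$. Hence $Oe_k$ is conditionally uniform on the unit sphere of $\{Oe_1,\dots,Oe_{k-1}\}^\perp$. $\square$

We will use the following consequence. Let $b\in\mathbb R^D$ have a rotation-invariant law, and suppose that a procedure observes $\langle b,v_1\rangle,\dots,\langle b,v_n\rangle$ adaptively. Write $b=|b|O^\top u_0$ for a fixed unit vector $u_0$, and apply Lemma 1 conditionally on $|b|$. This shows that
$$g:=(\langle b,e_k\rangle)_{k\le n}\ \text{ is independent of the seed and distributed as }(b_1,\dots,b_n). \tag{6}$$
Moreover, the seed and $g$ determine the whole run, and $|\langle b,v_k\rangle|\le|g|\,|v_k|$.

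**Lemma 2.** *Let $L,L_1,L_2,\dots$ be random models, independent of the seed, with $\mathcal L^{(0)}(L_j)\le a+j$ for a constant $a$. Run the procedure of an $n$-evaluation bound on $L$. Let $J$ be the least $j\ge1$ such that $L_j=L$ at all evaluated points. If $\mathbb EJ<\infty$, then*
$$\mathbb E\,\mathcal B(L)\le a+\mathbb EJ+2\beta^{-1}\log(1+\mathbb EJ).$$

*Proof.* On $\{J=j\}$, the runs on $L$ and $L_j$ with the same seed coincide. By (2) and $\mathcal L^{(\alpha)}\le\mathcal L^{(0)}$, we get $\mathbb E[W1_{J=j}]\le e^{\beta(a+j)}$. Therefore
$$\mathbb E\Big[\frac{We^{-\beta(a+J)}}{J(J+1)}\Big]\le\sum_{j\ge1}\frac1{j(j+1)}=1.$$
Jensen's inequality gives $\mathbb E\log W\le\beta(a+\mathbb EJ)+2\,\mathbb E\log(1+J)$, and a second application concludes. $\square$

### B.2 Proof of Theorem 1

**Part 1.** Let $\nu$ be the law of $Ra$, where $R\sim\chi_d$ and $a$ is independent of $R$ and uniform on the unit sphere of $\mathbb R^n$. With $(x)_j$ the rising factorial,
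$$\mathbb ER^{2j}=2^j(d/2)_j,\qquad\mathbb Ea_1^{2j}=\frac{(1/2)_j}{(n/2)_j},\qquad(2j)!=4^jj!\,(1/2)_j.$$
Expanding the exponential gives, for $u\in\mathbb R^n$,
$$\int e^{\langle u,x\rangle}\nu(dx)=\sum_{j\ge0}\frac{(d/2)_j}{(n/2)_j}\frac{(|u|^2/2)^j}{j!}=F(|u|^2). \tag{7}$$

Draw a uniform orthonormal frame $U=(U_1,\dots,U_n)$ in $\mathbb R^d$ and set $u_i=\beta(L(U_i)-L(0))$. Draw $X$ from $e^{\langle u,x\rangle}\nu(dx)/F(|u|^2)$ and return
$$W=F(|u|^2)\,e^{\beta L(UX)-\langle u,X\rangle}.$$
This uses $n+2$ evaluations and is rotation-invariant. We have $\mathbb E[W\mid U]=\int e^{\beta L(Ux)}\nu(dx)$. If $x\sim\nu$ is independent of $U$, then $Ux\sim\gamma$, so (2) holds with equality.

On the model (4), $u=\beta U^\top b$ and $W=e^{\beta c}F(|u|^2)$. Since $|u|^2$ is distributed as $\beta^2VB$, part 1 follows.

**Part 2.** Put $k=(d-n)/2\ge1$ and fix $c$. For $v>0$, let $b$ be uniform on $\{\beta^2|b|^2=v\}$. By (6), the vector $u=\beta g$ is independent of the seed and has density $p_v(u)\propto(v-|u|^2)_+^{k-1}$ on $\mathbb R^n$.

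Let $H(u)$ be the average of $e^{-\beta c}W$ over the seed. This function does not depend on $v$. By (2), and by the equality case established in part 1,
$$\int H(u)\,p_v(u)\,du\le e^{v/2}=\int F(|u|^2)\,p_v(u)\,du\qquad\text{for all }v>0.$$
Cancel the normalizing constant of $p_v$ and integrate $j$ times in $v$, starting from $0$. For all $j\ge0$ and $v>0$, this gives
$$\int H(u)\,(v-|u|^2)_+^{k-1+j}\,du\le\int F(|u|^2)\,(v-|u|^2)_+^{k-1+j}\,du. \tag{8}$$

By Kummer's transformation,
$$F(x)=e^{x/2}\,{}_1F_1\Big(-k;\frac n2;-\frac x2\Big)=e^{x/2}\prod_{i=1}^k\Big(1+\frac x{2r_i}\Big),$$
where $r_1,\dots,r_k$ are the zeros of the Laguerre polynomial of degree $k$ and parameter $n/2-1$. They are real and positive because this parameter exceeds $-1$.

On $[0,v]$, each of the functions $e^{-x/2}$ and $(2r_i+x)^{-1}$ is a convergent power series in $v-x$ with non-negative coefficients. Hence
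$$1/F(x)=\sum_{j\ge0}a_j(v-x)^j\quad\text{on }[0,v],\qquad a_j\ge0.$$
Multiplying (8) by $a_j$ and summing over $j$ yields
$$\int\frac{H(u)}{F(|u|^2)}\,p_v(u)\,du\le1.$$
Take $v=\beta^2V$. Jensen's inequality then gives $\mathbb E\log W\le\beta c+\Gamma_{n,d}(v)$.

**Part 3.** The series in (7) gives $F(x)\ge e^{x/2}$. Gaussian concentration gives $F(x)\le\mathbb Ee^{\sqrt xR}\le e^{\sqrt{dx}+x/2}$. It remains to use $\mathbb EB=n/d$ and $\mathbb E\sqrt B\le\sqrt{n/d}$. $\square$

### B.3 Proof of Theorem 2

Let $\Xi(t)=\sum_{p\ge1}V_pt^p$. If $Y$ and $Y'$ are standard Gaussian vectors with cross-covariance $tI_d$, the Hermite expansion gives
$$\mathbb E\langle\nabla L(Y),\nabla L(Y')\rangle=\Xi'(t),\qquad\text{and}\qquad\int_0^1\Xi'(\sqrt u)^2\,du=\eta VI. \tag{9}$$
Set $\lambda=\tau/\sqrt I$, with $\tau>0$ to be chosen.

**Step 1: reduction to $\delta=0$.** Keep the Gaussian noise fixed and let $\delta\to0$. All variables converge almost surely to those of the scheme with $\mu_k=\lambda G_k^\top\nabla L(Y_{k-1})$, because $A_k\ne0$ almost surely in that scheme. Moreover, $|Y_k|\le|Y_0|+\sum_j\|G_j\|_{\mathrm{op}}$. By (A1), the bracket in (3) is thus dominated, uniformly in $\delta\le1$, by a polynomial in Gaussian norms. So (3) converges, and it suffices to treat $\delta=0$ with $\varepsilon/2$ in place of $\varepsilon$.

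**Step 2: one round.** Condition on everything before round $k$. Write $\lambda\nabla L(Y_{k-1})=te$ with $t\ge0$ and $|e|=1$. Put $g=G_k^\top e$ and $a=A_k/|A_k|$, so that $A_k=tg+\zeta_k$.

The matrix $(I_d-ee^\top)G_k$ is independent of $(g,\zeta_k)$. Therefore, with an auxiliary independent $Z\sim\mathcal N(0,1)$, the vector
$$X_k=(I_d-ee^\top)G_ka+Ze$$
has conditional law $\gamma$. Also $G_ka=X_k+(\langle g,a\rangle-Z)e$.

Gaussian regression gives $g=tA_k/(1+t^2)+\zeta'/\sqrt{1+t^2}$, where $\zeta'$ is standard Gaussian and independent of $A_k$. Hence $\langle g,a\rangle$ is distributed as $(t\chi_{m_k}+Z')/\sqrt{1+t^2}$, with $Z'$ an independent standard normal variable.

Let $c_k=\mathbb E\chi_{m_k}$. Since $\mathrm{Var}(\chi_{m_k})\le1$, we have $m_k-1\le c_k^2\le m_k$. With $h(x)=x/\sqrt{1+|x|^2}$, we obtain
$$G_kA_k/|A_k|=X_k+c_k\,h(\lambda\nabla L(Y_{k-1}))+r_k, \tag{10}$$
where the $r_k$ are martingale differences with $\mathbb E|r_k|^2\le2$.

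**Step 3: coupling with a stationary chain.** Define $Y^\circ_0=Y_0$ and $Y_k^\circ=\rho Y_{k-1}^\circ+sX_k$. The $X_k$ are i.i.d. with law $\gamma$ and independent of $Y_0$, so $(Y^\circ_k)$ is a stationary Gaussian chain. By (10),
$$\Delta_k:=Y_k-Y_k^\circ=\sum_{j\le k}s\rho^{k-j}c_j\,h(\lambda\nabla L(Y_{j-1}))+\sum_{j\le k}s\rho^{k-j}r_j.$$
We have $\sum_js^2\rho^{2(k-j)}\le1$ and $\sum_jc_j^2\le n$. Consequently,
$$\sum_{j\le k}s\rho^{k-j}c_j\le\sqrt n,\qquad\Big\|\sum_{j\le k}s\rho^{k-j}r_j\Big\|_2\le\sqrt2,\qquad\|\Delta_k\|_2\le2\sqrt n. \tag{11}$$

**Step 4: linearization.** For all $x\in\mathbb R^d$, we have $|h(x)-x/\sqrt{1+\tau^2}|\le\big||x|-\tau\big|/\sqrt{1+\tau^2}$. It follows that, for all $x$ and $x^\circ$,
$$\Big|h(x)-\frac{x^\circ}{\sqrt{1+\tau^2}}\Big|\le\frac{\big||x^\circ|-\tau\big|+2|x-x^\circ|}{\sqrt{1+\tau^2}}.$$
The function $|\nabla L|$ is $K$-Lipschitz, so the Poincaré inequality gives
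$$\int\big(|\nabla L|-\sqrt I\big)^2d\gamma\le2\,\mathrm{Var}_\gamma|\nabla L|\le2K^2.$$
Set $\vartheta=\tau/\sqrt{1+\tau^2}$. Together with (11), these inequalities yield
$$\Big\|h(\lambda\nabla L(Y_k))-\frac\vartheta{\sqrt I}\nabla L(Y_k^\circ)\Big\|_2\le\frac{\sqrt2K+4K\sqrt n}{\sqrt I}\le5K\sqrt{n/I}. \tag{12}$$

Taylor's formula and (11) give
$$\mathbb EL(Y_T)\ge\mathrm{ELBO}+\mathbb E\langle\nabla L(Y_T^\circ),\Delta_T\rangle-2Kn.$$
Insert the expression for $\Delta_T$, and apply (9), (11), (12) and the Cauchy–Schwarz inequality, with $\|\nabla L(Y_T^\circ)\|_2=\sqrt I$. For the penalty in (3), use
$$\mathbb E|\mu_k|^2=m_k\lambda^2\|\nabla L(Y_{k-1})\|_2^2\le m_k\tau^2\big(1+2K\sqrt{n/I}\big)^2.$$
Writing $b_k=s\rho^{T-k}\,\Xi'(\rho^{T-k+1})$, we obtain
$$\mathcal R-\mathrm{ELBO}\ge\frac\vartheta{\sqrt I}\sum_{k=1}^Tb_kc_k-\sqrt{2I}-7Kn-\frac{\tau^2n}{2\beta}\big(1+2K\sqrt{n/I}\big)^2. \tag{13}$$

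**Step 5: allocation of the evaluations.** Take $\rho>0$. Let $n'=n-3T-1$, $S=\sum_kb_k^2$ and $m_k=2+\lfloor n'b_k^2/S\rfloor$. This uses at most $n$ evaluations. Since $c_k^2\ge m_k-1\ge n'b_k^2/S$, we have $\sum_kb_kc_k\ge\sqrt{n'S}$.

The sum $S=\sum_{i<T}(\rho^{2i}-\rho^{2i+2})\,\Xi'(\rho^{i+1})^2$ is a lower Riemann sum on $[\rho^{2T},1]$ for the integral in (9). Its mesh is $s^2$, and the integrand is non-decreasing with values in $[0,I^2]$. By (5),
$$S\ge\eta VI-(s^2+\rho^{2T})I^2\ge\eta VI\big(1-\kappa^2(s^2+\rho^{2T})\big).$$

Choose $\tau$ large, then $s$ small, then $T$ large, all depending only on $(\varepsilon,\kappa)$. The first term in (13) is then at least $(1-\varepsilon/4)\sqrt{\eta n'V}$. By (A2) and (5), the other terms divided by $\sqrt{\eta nV}$ are $O(n^{-1/2}+\sqrt{n/d})$ for $n\le d$. Taking $c$ small concludes the proof. $\square$

### B.4 Proof of Proposition 2

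The case $N=1$ is trivial. For $0<t<1/(2K)$, let $\psi(t)=\log\int e^{t(L-\mathrm{ELBO})}d\gamma$ and $\pi_t\propto e^{tL}\gamma$. Then
$$\ell_N^{(\alpha)}\le\mathbb E\max_{i\le N}L(Y_i)\le\mathrm{ELBO}+\frac{\psi(t)+\log N}t. \tag{14}$$

Define $u(y)=\int_0^1\mathbb E\,\nabla L(ry+\sqrt{1-r^2}\,Y)\,dr$, with $Y\sim\gamma$. This map is $K$-Lipschitz and satisfies $\int|u|^2d\gamma\le I$. The Gaussian covariance identity reads $\mathrm{Cov}_\gamma(L,\varphi)=\int\langle u,\nabla\varphi\rangle\,d\gamma$. Applied to $\varphi=L$ and $\varphi=e^{tL}$, it gives
$$V=\int\langle u,\nabla L\rangle\,d\gamma,\qquad\psi'(t)=t\int\langle u,\nabla L\rangle\,d\pi_t.$$

Let $D_t$ be the quadratic Wasserstein distance between $\pi_t$ and $\gamma$. The transportation and logarithmic Sobolev inequalities give
$$D_t\le t\|\nabla L\|_{L^2(\pi_t)}\le t(\sqrt I+KD_t),$$
so $D_t\le2t\sqrt I$. Under an optimal coupling,
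$$\int\langle u,\nabla L\rangle\,d\pi_t\le V+2K\sqrt I\,D_t+K^2D_t^2\le V+6KIt.$$
Hence $\psi(t)\le Vt^2/2+2KIt^3$. It remains to take $t=\sqrt{2\log N/V}$ in (14). $\square$

### B.5 Proof of Theorem 3

We use the Dvoretzky–Milman theorem for Lipschitz functions, in the form due to Gordon and Schechtman (see Aubrun and Szarek, 2017, Section 7.2). There is a universal $c_0>0$ with the following property. Let $\varphi$ be $1$-Lipschitz on the unit sphere $\mathbb S$ of $\mathbb R^d$, with mean $\bar\varphi$, and let $E$ be a uniform subspace of dimension $n$. If $n\le c_0t^2d$, then $\sup_{E\cap\mathbb S}|\varphi-\bar\varphi|\le t$ with probability at least $1-2e^{-c_0t^2d}$. Integrating over $t$ gives
$$\mathbb E\sup_{E\cap\mathbb S}\varphi\le\bar\varphi+C\sqrt{n/d}. \tag{15}$$

Below, $C$ denotes constants depending only on $(K,\alpha)$. By (A1) and (A3)(a), $|\nabla L(y)|\le K(\sqrt d+|y|)$. Let $\bar L(r)$ be the mean of $L$ on the sphere of radius $r$.

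**Step 1: the radial part gains little.** Let $\Lambda(r)=\frac d2\big(r^2/d-1-\log(r^2/d)\big)$, which equals $\mathrm{KL}(\mathcal N(0,\frac{r^2}dI_d)\|\gamma)$. Let $R\sim\chi_d$, and recall that $\|R-\sqrt d\|_2\le\sqrt2$. For $0<r\le K\sqrt d+1$, the gradient bound gives
$$|\mathbb E\bar L(rR/\sqrt d)-\bar L(r)|\le C\sqrt d.$$
By (A3)(b), it follows that $\bar L(r)\le\mathrm{ELBO}+\Lambda(r)+C\sqrt d$ on this range.

Cover $[0,K\sqrt d]$ by $\lceil K\sqrt d\rceil$ intervals $[i-1,i]$. On each of them $\bar L$ varies by at most $C\sqrt d$. Chernoff's bound gives $\mathbb P(R\in[i-1,i])\le\exp(-\min_{[i-1,i]}\Lambda)$. Summing over the intervals,
$$\int_{|y|\le K\sqrt d}e^{\bar L(|y|)}\gamma(dy)\le e^{\mathrm{ELBO}+C\sqrt d}. \tag{16}$$

**Step 2: the angular part.** For $u\in\mathbb S$, define
$$\varphi(u)=\sup_{0\le r\le K\sqrt d}\big(L(ru)-\bar L(r)\big)\ge0.$$
By the gradient bound, $\varphi$ is $Cd$-Lipschitz.

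For $r\le K\sqrt d$, the function $u\mapsto\langle u,\nabla L(ru)\rangle$ is $C\sqrt d$-Lipschitz and has mean $\bar L'(r)$. By concentration on the sphere, its mean absolute deviation is at most $C$. Since
$$\varphi(u)\le\int_0^{K\sqrt d}\big|\langle u,\nabla L(ru)\rangle-\bar L'(r)\big|\,dr,$$
we get $\bar\varphi\le C\sqrt d$.

**Step 3: capping the model.** For $j\ge1$, let $L_j(y)=\min\{L(y),\bar L(|y|)+j\}$ if $|y|\le K\sqrt d$, and let $L_j(y)=L(y)$ otherwise. By (16) and (A3)(c),
$$\mathcal L^{(0)}(L_j\circ O)\le\mathrm{ELBO}+C\sqrt d+j.$$
Moreover, $L_j=L$ at the origin and on every ray whose direction $u$ satisfies $\varphi(u)\le j$.

Run the procedure on $L\circ O$. Let $M$ be the maximum of $\varphi(Oy_i/|y_i|)$ over its nonzero evaluation points $y_i$, with $M=0$ if there are none. Lemma 2 applies with $J\le M+1$ and gives
$$\mathbb E\,\mathcal B(L\circ O)\le\mathrm{ELBO}+C\big(\sqrt d+\mathbb EM\big).$$

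**Step 4: bounding $M$.** If $n\le d$, Lemma 1 shows that all the points $Oy_i$ lie in a uniform subspace of dimension $n$. By (15),
$$\mathbb EM\le C\sqrt d+Cd\sqrt{n/d}\le C\sqrt{nd}.$$
If $n>d$, the same estimate follows from $\varphi\le Cd$.

If the bound is non-adaptive, then given the seed each $Oy_i/|y_i|$ is uniform on $\mathbb S$. Each $\varphi(Oy_i/|y_i|)-\bar\varphi$ is therefore sub-Gaussian with variance proxy $Cd$. The maximal inequality for sub-Gaussian variables, which needs no independence, gives $\mathbb EM\le C\sqrt{d\log(n+1)}$. $\square$

### B.6 Proof of Theorem 4

**Part 1.** By adding zero coordinates to $\Phi$, we may assume $D\ge n$. By (6), every evaluated point $y$ satisfies $L(y)\le c+\sqrt{\bar V}\,|g|$, where $g\sim\mathcal N(0,I_n)$. Apply Lemma 2 with $L_j=\min\{L,c+j\}$ and $a=c$. Then $\mathbb EJ\le1+\sqrt{n\bar V}$. Since the average ELBO equals $c$, the claim follows.

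**Part 2.** Here $\mathrm{ELBO}=0$ and $\Xi(t)=Vt^2$, so $\eta=1$. Theorem 2 gives the lower bound. Its parameters $\lambda,\rho,m_k$ depend on $L$ only through $\Xi$. Dominated convergence, as in Step 1 of its proof, provides a single $\delta$ that works on average over $Q$.

For the upper bound, first omit the constraint on $\|Q\|_{\mathrm{op}}$. Then $Q$ is uniform on a sphere in the space of symmetric matrices with zero diagonal, whose dimension is $D=d(d-1)/2$. It is a normalized Gaussian Wigner matrix, so $\|Q\|_{\mathrm{op}}\to2\sqrt2\,\sigma<1/2$ in probability.

An evaluation in direction $u\in\mathbb S$ reveals the inner product of $Q$ with the off-diagonal part of $uu^\top$, which has Frobenius norm at most $1$. By (6), all evaluated directions satisfy $u^\top Qu\le|g|$, where $\mathbb E|g|^2=2Vn/D$.

Now condition on $\|Q\|_{\mathrm{op}}\le1/2$, an event whose probability tends to $1$. Let $M$ be the largest value of $(u^\top Qu)_+$ over the evaluated directions. Then
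$$M\le1/2\qquad\text{and}\qquad\mathbb EM^2\le(1+o(1))\,4nV/d^2.$$
Let $L_j(y)=\min\{L(y),(1-e^{-2j/d})|y|^2/2\}$, so that $\mathcal L^{(0)}(L_j)\le j$. In Lemma 2,
$$J\le1-\tfrac d2\log(1-M)\le1+\tfrac d2(M+M^2).$$
Thus $\mathbb EJ\le(1+o(1))\sqrt{nV}+O(n)=(1+o(1))\sqrt{nV}$, and Lemma 2 concludes. $\square$

### B.7 Proof of Theorem 5

Each $Y_v$ has law $\gamma$, and $W\le2^{-m}\sum_ve^{\beta L(Y_v)}$. This proves (2). Furthermore,
$$\mathcal B=\mathbb EL(Y_{\hat v})-\beta^{-1}m\log2,$$
and the last term is $o(\sqrt V)$.

By (A4), the standardized log weights at the points $Y_i^\pm$ and $Y_v$ converge jointly in law to Gaussian variables $H_i^\pm$ and $H_v$. Let $D_i=H_i^+-H_i^-$. The correlations between the points are as follows:

- $0$ between $Y_i^+$ and $Y_i^-$;
- $1/2$ between $Y_i^\pm$ and $Y_j^\pm$ for $i\ne j$, whatever the signs;
- $1/2\pm v_i/(2\sqrt m)$ between $Y_v$ and $Y_i^\pm$.

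So the $D_i$ are i.i.d. $\mathcal N(0,2)$, and $\mathrm{Cov}(H_v,D_i)=v_i\chi$, where $\chi$ denotes the square bracket in the statement. Hence $\mathbb E[H_v\mid D]=\frac\chi2\sum_iv_iD_i$, and
$$\mathbb EH_{\mathrm{sign}(D)}=\frac\chi2\,m\,\mathbb E|D_1|=\frac{m\chi}{\sqrt\pi}.$$

The selection rule is continuous almost everywhere under the limit law. The selected standardized log weight has second moment at most $2^m$, so it is uniformly integrable. Its expectation therefore converges to $m\chi/\sqrt\pi$.

Finally, $\xi'$ is convex on $[0,1)$, which gives $\chi\ge\xi'(1/2)/\sqrt m$. $\square$
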